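\documentclass[11pt,reqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\low}{\texttt{Low}}
\newcommand{\high}{\texttt{High}}

\begin{document}

\title{Sparse polynomial recovery without the curse of dimensionality --\\ Polynomial-time decoders and instance optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
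We study the recovery from samples of a $d$-variate function that is close to a sum of $n$ tensorized Chebyshev or Legendre polynomials of degree at most $M$ in each variable. No structure is imposed on the $n$ indices. We construct a decoder that uses $(ndM/\varepsilon)^{\mathcal O(1)}$ non-adaptive samples and arithmetic operations. With high probability, its $L_2$-error is at most the best $n$-term error in $L_2$ plus $\varepsilon$ times the best $n$-term error in the uniform norm. A variant works for all functions simultaneously and tolerates adversarial noise. The previous cost bounds for such decoders grow exponentially with $d$. Our result holds for every product system that satisfies moment bounds and a logarithmic integral condition, and the reverse condition forces exponentially many samples. Finally, for fixed degree we show that $\mathcal O(n\log|J|)$ samples give polynomially stable recovery on a search space $J$, whereas for unrestricted degree the Chebyshev system needs $n^{\log_4 6-o(1)}$ samples.
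\end{abstract}

\section{Introduction}

Non-periodic functions of many variables are commonly approximated in tensor product bases. Let $\Omega$ be a compact metric space with a Borel probability measure $\mu$, and let $b_0=1,b_1,b_2,\ldots$ be continuous and orthonormal in $L_2(\mu)$. We consider the atoms
\[
 b_k(x)=\prod_{j=1}^d b_{k_j}(x_j),\qquad k\in J\coloneqq\{0,\ldots,M\}^d,
\]
and write $\Sigma_n$ for the set of linear combinations of at most $n$ of them. A decoder $T_{\X}$ receives the values of $f\in C(\Omega^d)$ at points $\X=\{x^1,\ldots,x^m\}$. Following \cite{CDD}, we ask for \emph{instance optimality}, that is, for an error bound in terms of the best $n$-term errors
\[
 \sigma_n(f)_2\coloneqq\min_{g\in\Sigma_n}\|f-g\|_{L_2(\mu^d)},\qquad
 \sigma_n(f)_\infty\coloneqq\min_{g\in\Sigma_n}\max_{x\in\Omega^d}|f(x)-g(x)|.
\]

Moeller, Neumayer, Pozharska, Sommerfeld and Ullrich \cite{MNPSU} prove bounds of this kind for Square Root Lasso, OMP and CoSaMP. They use about $B^2n\log^2(B^2n)\log|J|$ samples, where $B$ bounds the atoms, possibly after a change of measure. For algebraic polynomials in high dimensions, two obstacles remain. The decoders visit all $(M+1)^d$ atoms, and $B$ is exponentially large; for the Chebyshev system used in their experiments, $B^2=2^d$. The second obstacle is not an artefact of the analysis. The atom $b_{(1,\ldots,1)}$ has norm one, but it is exponentially small at a typical point drawn from $\mu^d$. This raises the question whether instance-optimal recovery is possible at a \emph{total cost} that is polynomial in $n$ and $d$.

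\paragraph{Contribution.}
We answer this question positively for a class of systems that includes the Chebyshev and Legendre polynomials. Theorem~\ref{thm:main} provides random non-adaptive points and a decoder with values in $\Sigma_n$ such that, for each $f$, with high probability
\begin{equation}\label{eq:each}
 \|f-T_{\X}(f)\|_{L_2}\le\sigma_n(f)_2+\varepsilon\,\sigma_n(f)_\infty .
\end{equation}
The numbers of samples and operations are at most $(2ndM/\varepsilon)^C$, where $C$ depends only on the univariate system. A second decoder of polynomial cost satisfies, with high probability,
\begin{equation}\label{eq:all}
 \|f-T_{\X}(f)\|_{L_2}\le115\sqrt d\,\sigma_n(f)_\infty\qquad\text{for all }f\in C(\Omega^d).
\end{equation}
Neither decoder needs to know the noise level or the size of $f$, and every active atom may depend on all $d$ variables.

The essential hypothesis is that some probability measure $\rho$ satisfies $\inf_{\kappa\ge1}\int\log|b_\kappa|\dd\rho>0$. We sample each coordinate from a mixture of $\mu$ and $\rho$. Atoms in many variables are then typically large, but they fluctuate too much for a restricted isometry argument. The proof has three steps. We first show that a sparse sum is, with inverse polynomial probability, not much smaller than its largest term. We then find the terms by merging groups of variables along a balanced tree, which amplifies the noise only subexponentially. Finally, we raise the weight of $\mu$ slightly. This damps the errors just committed exponentially, and we can proceed to atoms in half as many variables.

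The hypothesis is close to necessary: if every $\rho$ gives a negative integral for some $\kappa$, then every algorithm needs exponentially many samples (Theorem~\ref{thm:curse}). We also study the exponent of $n$ in the number of samples, disregarding computation and allowing a factor $n^A$ in front of $\sigma_n(f)_\infty$. For every $M$ there is an $A$ for which $\mathcal O(n\log|J|)$ samples suffice (Theorem~\ref{thm:linear}). For the Chebyshev system, the quantifiers cannot be exchanged: for every $A$ there is an $M$ for which $n^{1.29}$ samples are needed (Theorem~\ref{thm:super}).

These are complexity results. The exponent $C$ is large, and we do not claim that the decoders are practical. We leave open whether $\sqrt d$ can be removed from \eqref{eq:all} at polynomial cost, and whether $M$ can be replaced by $\log M$.

\paragraph{Related work and broader impact.}
For the trigonometric system, stable decoders of cost polynomial in $d$ are known, see for instance \cite{Iw}. For general product systems, the closest work is that of Choi, Iwen and Krahmer \cite{CIK} and Choi, Iwen and Volkmer \cite{CIV}. They avoid scanning $J$, but the sample and operation counts in \cite[Thm.\ 1]{CIV} contain the factor $(\max_{\kappa\le M}\|b_\kappa\|_\infty)^{4D}$, where $D$ is the number of variables per atom. Weighted and lower-set methods \cite{CDTW,RW} avoid exponential sample counts by restricting the index sets. Adcock, Cardenas, Dexter and Moraga \cite[Question 3]{ACDM} ask for sampling measures with a near-linear sample count. Their bounds, like those of \cite{DRT}, depend on $\int\max_k|b_k|^2\dd\mu^d$, which is exponential in $d$ for polynomials. Algebraic interpolation methods such as \cite{HS} assume exact data. The algorithm of Kushilevitz and Mansour \cite{KM} finds the coefficients above $\varepsilon\|f\|_\infty$, but already for a single Chebyshev atom this requires $\varepsilon\le2^{-d/2}$.

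Several of our tools are borrowed. Extending indices one variable at a time goes back to Zippel \cite{Zi}, see also \cite{CIV,KM,PV}. Balanced trees are used to limit error growth in tensor cross interpolation \cite{Sa}. Lemma~\ref{lem:marg} is in the spirit of population recovery \cite{DST,DRWY,LZ}, and its parity average is the standard estimator there for erasure probability $1/2$.

\paragraph{Outline.}
Section~\ref{sec:rec} defines and analyzes the decoders. Section~\ref{sec:curse} proves the necessity of the logarithmic condition. Section~\ref{sec:poly} treats the Chebyshev and Legendre systems. Two auxiliary lemmas are proved in the appendix.

\paragraph{Notation.}
The \emph{order} $|k|_0$ of an index is its number of non-zero entries. For $U\subset[d]=\{1,\ldots,d\}$, the index $k_U$ keeps the entries in $U$ and is zero elsewhere. We write $[f]_k=\langle f,b_k\rangle$, $V_S=\operatorname{span}\{b_k\colon k\in S\}$, and $\|f\|_Y$ for the root mean square of $f$ over a finite family of points $Y$. All $L_q$-norms refer to products of $\mu$, and $1\le n\le|J|$. Unless stated otherwise, $c,C>0$ depend only on the univariate system and may change from line to line. We count real arithmetic operations, comparisons, and evaluations of elementary functions and of the $b_\kappa$. The $2M$ integrals of $\log|b_\kappa|$ against $\mu$ and $\rho$ are regarded as precomputed.

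\section{Recovery guarantees via \low\ and \high}\label{sec:rec}

\begin{definition}[Admissible system]\label{def:adm}
A finite or infinite system $(b_\kappa)$ as above is \emph{admissible} if there are a probability measure $\rho$ on $\Omega$ and constants $q>2$, $\eta,\beta>0$, $K\ge1$ such that for all $\kappa\ge1$
\[
 \|b_\kappa\|_{L_q}\le K,\qquad \int\bigl(|b_\kappa|^\eta+|b_\kappa|^{-\eta}\bigr)\dd(\mu+\rho)\le K,\qquad \int\log|b_\kappa|\dd\rho\ge\beta .
\]
\end{definition}

We assume admissibility throughout this section. For $p\in[0,1]$ put
\[
 \nu_p\coloneqq p\mu+(1-p)\rho,\qquad w_k(p)\coloneqq\exp\int\log|b_k|\dd\nu_p^d,\qquad \|g\|_{(p)}\coloneqq\max_k|[g]_k|\,w_k(p).
\]
Jensen's inequality gives $\int\log|b_\kappa|\dd\mu\le0$. Hence
\begin{equation}\label{eq:mono}
 w_k(p)\le e^{C|k|_0}\qquad\text{and}\qquad w_k(p')\le e^{-\beta(p'-p)|k|_0}\,w_k(p)\quad\text{for }p\le p'.
\end{equation}
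By interpolation we may decrease $q$ until $\|b_\kappa\|_{L_q}\le e^{\beta/2}$ for all $\kappa$. We fix $\bar p\in(0,1/2)$ so small that $\int\log|b_\kappa|\dd\nu_{2\bar p}\ge\beta/2$ for all $\kappa\ge1$. Then
\begin{equation}\label{eq:large}
 1\le\|b_k\|_{L_q}\le w_k(p)\qquad\text{for }p\le2\bar p .
\end{equation}

From now on, $s\ge20$ is a parameter and $\lambda\coloneqq\log s$. The function $\log|b_k|$ is a sum of $|k|_0$ independent, uniformly subexponential variables. If $|k|_0\le D$, $D\ge\lambda$ and $a\ge1$, then Bernstein's inequality shows that $x\sim\nu_p^d$ satisfies
\begin{equation}\label{eq:conc}
 e^{-Ca\sqrt{D\lambda}}\,w_k(p)\le|b_k(x)|\le e^{Ca\sqrt{D\lambda}}\,w_k(p)
\end{equation}
with probability at least $1-2s^{-a}$. The upper bound remains valid for independent $x_j\sim\nu_{p_j}$ with $p_j\ge p$.

\subsection{Lower bounds for sparse sums}

We write $\alpha\preceq k$ if $k_j=\alpha_j$ whenever $\alpha_j\ne0$. For $S\subset J$ and $a\in\C^S$, let $L_\alpha(a)\coloneqq\sum_{k\in S,\,k\succeq\alpha}a_k$. A few of these sums control every vector on $S$.

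\begin{lemma}\label{lem:marg}
Let $D\ge\lambda$, and let $S$ consist of $N\le s^2/2$ indices of order at most $D$. There are $\alpha^1,\ldots,\alpha^N$ of order at most $32\lambda$ such that
\[
 \max_{i\le N}|L_{\alpha^i}(a)|\ge e^{-C\sqrt{D\lambda}}\,\|a\|_{\ell_\infty}\qquad\text{for all }a\in\C^S .
\]
\end{lemma}

\begin{proof}
Fix $a\ne0$. For $U\subset[d]$ define $a^U_l=\sum_{k\colon k_U=l}a_k$ and $D(U)=\max_{k\in S}|k_U|_0$. Suppose that $a^U\neq0$ and $D(U)>32\lambda$. Let $l^*$ be the position of a largest entry of $a^U$, let $U'\subset U$ be a uniformly random subset, and put
\[
 \xi=\sum_l a^U_l\,(-1)^{|\{j\in U'\colon l_j\ne l^*_j\}|}.
\]
Then $\E\xi=a^U_{l^*}$. The sign depends only on $l_{U'}$, so $|\xi|\le\|a^{U'}\|_{\ell_1}\le N\|a^U\|_{\ell_\infty}$. Therefore $|\xi|\ge\|a^U\|_{\ell_\infty}/2$ with probability at least $1/(2N)\ge s^{-2}$. By Hoeffding's inequality, $D(U')>\frac34D(U)$ has probability at most $Ne^{-D(U)/8}<s^{-2}$. Hence some $U'$ satisfies
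\[
 \|a^{U'}\|_{\ell_\infty}\ge s^{-2}\|a^U\|_{\ell_\infty}\qquad\text{and}\qquad D(U')\le\tfrac34D(U).
\]
Starting from $[d]$, after at most $1+\log_{4/3}(D/\lambda)\le C\sqrt{D/\lambda}$ steps we reach a set $U$ with $D(U)\le32\lambda$ and $\|a^U\|_{\ell_\infty}\ge e^{-C\sqrt{D\lambda}}\|a\|_{\ell_\infty}$. Inclusion--exclusion gives
\[
 a^U_l=\sum_{\alpha\succeq l,\ \alpha=\alpha_U}(-1)^{|\alpha|_0-|l|_0}L_\alpha(a).
\]
Only the at most $N2^{32\lambda}$ indices with $\alpha\preceq k_U$ for some $k\in S$ contribute. This proves the inequality with the maximum taken over \emph{all} $\alpha$ of order at most $32\lambda$.

In particular, these functionals $L_\alpha$ span the dual of $\C^S$. As in Auerbach's lemma, choose $N$ of them whose determinant has maximal modulus. By Cramer's rule, each of the others is a combination of these with coefficients of modulus at most one. Passing to the chosen functionals therefore costs a factor $N$.
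\end{proof}

It is crucial below that the $\alpha^i$ do not depend on $a$.

\begin{prop}\label{prop:small}
Let $p\ge\bar p$ and $D\ge\lambda$. If $g$ has at most $s^2/2$ terms, all of order at most $D$, then
\[
 \nu_p^d\bigl\{|g|\ge e^{-C\sqrt{D\lambda}}\|g\|_{(p)}\bigr\}\ge s^{-C}.
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:marg} to the support of $[g]$, and let $U_i$ be the support of $\alpha^i$. Regard $g$ as a function of the variables in $U_i$, and let $g_i$ be its coefficient at $b_{\alpha^i}$. Thus $g_i$ depends only on the remaining variables. For $a_k=[g]_kb_k(x)$ we have $L_{\alpha^i}(a)=b_{\alpha^i}(x)g_i(x)$.

By \eqref{eq:mono} and \eqref{eq:conc}, with probability at least $9/10$ we have both $\|a\|_{\ell_\infty}\ge e^{-C\sqrt{D\lambda}}\|g\|_{(p)}$ and $\max_i|b_{\alpha^i}(x)|\le s^C$. In this case
\begin{equation}\label{eq:gi}
 \max_i|g_i(x)|\ge e^{-C\sqrt{D\lambda}}\|g\|_{(p)} .
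\end{equation}
So one fixed $g_i$ satisfies this bound with probability at least $s^{-2}$. Fix the variables outside $U_i$ in this event and call the resulting function $h$. Then $\|h\|_{L_2}\ge|g_i(x)|$ and $\|h\|_{L_q}\le sK^{32\lambda}\|h\|_{L_2}$. H\"older's inequality gives
\[
 \tfrac34\|h\|_{L_2}^2\le\|h\|_{L_q}^2\;\mu^{U_i}\bigl\{|h|\ge\tfrac12\|h\|_{L_2}\bigr\}^{1-2/q},
\]
so the last set has measure at least $s^{-C}$. Since $\nu_p^{U_i}\ge\bar p^{\,32\lambda}\mu^{U_i}$, the claim follows.
\end{proof}

We use the $\varepsilon$-net theorem \cite{BEHW} in the following form. Let $\mathcal F$ be a real vector space of continuous functions of dimension $v$. With probability at least $1-\gamma$, a sample of $C\delta^{-1}(v\log(2/\delta)+\log(2/\gamma))$ iid points meets every set $\{F\ge0\}$, $F\in\mathcal F$, of measure at least $\delta$. For the rest of this section we set
\[
 s\coloneqq10\,nd\,(M+1),\qquad\text{so that}\quad\log|J|\le s .
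\]

\begin{corollary}\label{cor:hit}
Let $p\ge\bar p$ and $D\ge\lambda$, and let $Y$ consist of $\lceil s^C\rceil$ iid points from $\nu_p^d$. With probability at least $1-e^{-s}$, all $g\in V_J$ with at most $n^2$ terms, all of order at most $D$, satisfy $\max_Y|g|\ge e^{-C\sqrt{D\lambda}}\|g\|_{(p)}$. The same holds in fewer than $d$ variables.
\end{corollary}

\begin{proof}
For a fixed support, the functions $|g|^2-t$ with $t\in\mathbb R$ lie in a real space of dimension at most $n^4+1$. Apply Proposition~\ref{prop:small}, the $\varepsilon$-net theorem and a union bound over at most $e^{s^3}$ supports.
\end{proof}

\subsection{Analysis of \low\ and \high}

The first decoder treats atoms of order $\mathcal O(\lambda)$.

\begin{definition}[$\low_A$]
Let $A\ge1$, $R\in\mathbb N$ and $Q=s^6K^{qA\lambda}$. For $j\in[d]$, let $Y_j$ and $Z_j$ consist of $R$ iid points from $\mu^j$ and $\mu^{d-j}$, and sample $f$ on $Y_j\times Z_j$. An index $\alpha\in\{0,\ldots,M\}^j$ is \emph{tame on $Y_j$} if $|\alpha|_0\le A\lambda$ and the mean of $|b_\alpha|^q$ over $Y_j$ is at most $Q$. Let $\cL_0$ contain only the empty index, and do the following for $j=1,\ldots,d$.
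\begin{enumerate}
\item Let $\cL'_j$ be the set of tame indices in $\cL_{j-1}\times\{0,\ldots,M\}$.
\item For each $z\in Z_j$, compute a least-squares fit $\sum_{\alpha\in\cL_j'}\hat g_\alpha(z)b_\alpha$ to $f(\cdot,z)$ on $Y_j$.
\item Let $\cL_j$ consist of the $n$ indices with the largest $\|\hat g_\alpha\|_{Z_j}$, or of all indices if there are fewer.
\end{enumerate}
For $j=d$ the $\hat g_\alpha$ are numbers, and the output is $\sum_{\alpha\in\cL_d}\hat g_\alpha b_\alpha$.
\end{definition}

\begin{prop}\label{prop:low}
For a suitable $R\le s^{C(A)}$ the following holds. Let $S$ consist of at most $n$ indices of order at most $A\lambda$. With probability at least $1-s^{-3}$, for all $g\in V_S$ and all $f$,
\[
 \|g-\low_A(f)\|_{L_2}\le9\sqrt d\,\max_j\|f-g\|_{Y_j\times Z_j}.
\]
\end{prop}

\begin{proof}
Define $H$ by $QH^{2-q}=s^{-10}$ and put $\tilde b_\alpha=b_\alpha\mathbf 1_{\{|b_\alpha|\le H\}}$. If $\alpha$ is tame, then $b_\alpha-\tilde b_\alpha$ has norm at most $s^{-5}$ both in $L_2$ and on $Y_j$. By Hoeffding's inequality and a union bound over $|J|^2$ pairs, a polynomial $R$ ensures that, with probability $1-e^{-s}$, all empirical inner products of the $\tilde b_\alpha$ are within $s^{-5}$ of their means. Then the Gram matrix on $Y_j$ of any family of at most $s$ tame atoms is within $\theta=s^{-2}$ of the identity in spectral norm. The same applies to $Z_j$. By Markov's inequality, a given prefix or suffix of an index in $S$ fails to be tame with probability at most $s^{-6}$. Thus, with probability at least $1-s^{-3}$, all the Gram estimates hold and all these prefixes and suffixes are tame.

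Let $\sigma$ be the maximum in the claim. Let $\tau_j$ be the $\ell_2$-norm of the coefficients of $g$ whose prefix of length $j$ is not in $\cL_j$. In step $j$ write $g(y,z)=\sum_\alpha b_\alpha(y)g_\alpha(z)$. For fixed $z$, the normal equations bound the $\ell_2$-error of the fitted coefficients by
\[
 \frac{\theta}{1-\theta}\Bigl(\sum_{\alpha\notin\cL'_j}|g_\alpha(z)|^2\Bigr)^{1/2}+\frac{\|(f-g)(\cdot,z)\|_{Y_j}}{\sqrt{1-\theta}} .
\]
Averaging over $Z_j$ and using its Gram estimate gives
\[
 \Delta\coloneqq\Bigl(\sum_{\alpha\in\cL_j'}\|\hat g_\alpha-g_\alpha\|_{Z_j}^2\Bigr)^{1/2}\le2(\theta\tau_{j-1}+\sigma).
\]
At most $n$ of the $g_\alpha$ are non-zero, so keeping only the $n$ largest $\hat g_\alpha$ increases this error to at most $2\Delta$. Consequently
\[
 \tau_j^2\le\tau_{j-1}^2+9\Delta^2\le(1+72\theta^2)\,\tau_{j-1}^2+72\sigma^2 .
\]
For $j=d$ the same expression bounds the squared error of the output. Since $\tau_0=0$ and $72(1+72\theta^2)^d\le81$, the claim follows.
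\end{proof}

For atoms of higher order, near-orthogonality is lost, and every pruning step amplifies the noise. The second decoder therefore uses few consecutive steps.

\begin{definition}[$\high_{D,p}$]
Let $8\lambda\le D\le2d$ and $p\in[\bar p,2\bar p]$. Assign the $d$ variables independently and uniformly to the leaves of a complete binary tree of height $h=\lceil\log_2(D/\lambda)\rceil$. For a node $v$, let $I_v$ be the set of variables below it. Draw $Z_v$ in the variables outside $I_v$ and, for inner nodes, $Y_v$ in the variables of $I_v$, both as in Corollary~\ref{cor:hit}. Working upwards, compute numbers $\hat g_\alpha(z)$ for $z\in Z_v$ and indices $\alpha$ on $I_v$ as follows.
\begin{enumerate}
\item At a leaf, the candidates are all indices of order at most $8\lambda$, and $\hat g_\alpha(z)$ is the coefficient of $\low_8(f(\cdot,z))$ at $\alpha$. The same grids are used for all $z$, and only non-zero values are stored. If $I_v$ is empty, the value $f(z)$ is used.
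\item At an inner node with children $v',v''$, the candidates are the elements of $\cL_{v'}\times\cL_{v''}$ of order at most $D$. The $\hat g_\alpha(z)$ are the coefficients of a least-squares fit to $f(\cdot,z)$ on $Y_v$.
\end{enumerate}
In both cases, $\cL_v$ consists of the (at most) $n$ candidates with the largest score $w_\alpha(p)\max_{z\in Z_v}|\hat g_\alpha(z)|$. The output is $\sum_{\alpha\in\cL_v}\hat g_\alpha b_\alpha$ at the root.
\end{definition}

This takes $s^C$ samples and operations, with $C$ independent of $D$ and $p$. Given the assignment, each sample point has independent coordinates with laws $\nu_p$ or $\mu=\nu_1$.

\begin{prop}\label{prop:high}
Let $S$ consist of at most $n$ indices of order at most $D$. With probability at least $1-2s^{-2}$, the following holds for all $g\in V_S$, $\sigma\ge0$ and $f$. If $|f-g|\le\sigma$ at the sample points, then
\[
 \|g-\high_{D,p}(f)\|_{(p)}\le\exp\bigl(CD^{3/4}\lambda^{1/4}\bigr)\,\sigma .
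\]
\end{prop}

\begin{proof}
Write $w_k=w_k(p)$ and $\Lambda=e^{C\sqrt{D\lambda}}$ with $C$ large. Since $\Lambda\geq s^C$, it absorbs factors polynomial in $s$. The tree has at most $s$ nodes. With the stated probability, the following events all occur.
\begin{itemize}
\item Every $k\in S$ has at most $8\lambda$ non-zero entries in every leaf. The expected number is at most $\lambda$, so each instance fails with probability at most $(e/8)^{8\lambda}\le s^{-8}$.
\item Proposition~\ref{prop:low} applies at every leaf $v$ to the restriction of $S$ to $I_v$.
\item The inequality of Corollary~\ref{cor:hit} holds with factor $\Lambda^{-1}$ on all $Y_v$ and $Z_v$.
\item We have $|b_k|\le\Lambda w_k$ on $Y_v\times Z_v$ for all $k\in S$ and inner nodes $v$, by \eqref{eq:conc}.
\end{itemize}
Put $\epsilon_t=\Lambda^{4t+1}\sigma$. At a node $v$ of height $t$ write $g(y,z)=\sum_\alpha b_\alpha(y)g_\alpha(z)$. We show by induction on $t$ that
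\begin{enumerate}
\item[(i)] $w_\alpha|\hat g_\alpha(z)-g_\alpha(z)|\le\epsilon_t$ for all candidates $\alpha$ and all $z\in Z_v$;
\item[(ii)] $|[g]_k|\,w_k\le2\Lambda\epsilon_t$ whenever $k_{I_v}\notin\cL_v$.
\end{enumerate}
At a leaf, (i) follows from Proposition~\ref{prop:low} and $w_\alpha\le s^C$. At an inner node, a term of $g$ whose restriction is not a candidate was lost at a child. By (ii) for the children, such terms and the noise together perturb the data by at most $\sigma+2n\Lambda^2\epsilon_{t-1}\le3n\Lambda^2\epsilon_{t-1}$. Least squares projects this perturbation orthogonally, which increases its maximum by a factor at most $\sqrt{|Y_v|}$. Corollary~\ref{cor:hit} on $Y_v$ now bounds the left side of (i) by $3n\sqrt{|Y_v|}\,\Lambda^3\epsilon_{t-1}\le\epsilon_t$.

For (ii), it remains to consider a discarded candidate $\alpha$ with $g_\alpha\ne0$. At most $n$ of the functions $g_{\alpha'}$ are non-zero, so some retained $\alpha'$ has $g_{\alpha'}=0$. By (i), its score is at most $\epsilon_t$, and hence so is the score of $\alpha$. Thus $w_\alpha\max_{Z_v}|g_\alpha|\le2\epsilon_t$, and Corollary~\ref{cor:hit} on $Z_v$ gives (ii).

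At the root, (i) and (ii) bound the error by $2\Lambda^{4h+2}\sigma$. It remains to note that $h\le C(D/\lambda)^{1/4}$.
\end{proof}

\subsection{Recovery of functions}

The loss in Proposition~\ref{prop:high} is subexponential in $D$, while the damping in \eqref{eq:mono} is exponential. This allows us to remove the terms of $f$ in order of decreasing $|k|_0$.

\begin{prop}\label{prop:stages}
There is a decoder $f\mapsto\hat g$ using $s^C$ random non-adaptive samples and operations with the following property. For each $S\subset J$ with $|S|\le n$, with probability at least $9/10$, for all $g\in V_S$, $\sigma\geq0$ and $f$ with $|f-g|\le\sigma$ at the sample points,
\[
 \|g-\hat g\|_{L_2}\le19\sqrt d\,\sigma\qquad\text{and}\qquad\|g-\hat g\|_{L_q}\le s^C\sigma .
\]
\end{prop}

\begin{proof}
Let $B$ and $A\ge8$ be constants, to be chosen in this order. Put
\[
 D_i=2^iA\lambda,\qquad p_i=(1+2^{-i/4})\,\bar p\qquad(i\ge0),
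\]
and let $i^*$ be minimal with $D_{i^*}\ge d$. Class $0$ consists of the indices of order at most $D_0$, and class $i\ge1$ of those with order in $(D_{i-1},D_i]$. Split $g=\sum_ig_i$ accordingly. Stage $i\ge1$ will use $\high_{D_i,p_i}$ and stage $0$ will use $\low_A$. All their points are drawn in advance. Call an index $k$ of class $i\ge1$ \emph{safe} if
\begin{itemize}
\item $|b_k|\le e^{B\sqrt{D_i\lambda}}\,w_k(p_{i-1})$ at all points of the stages $1,\ldots,i-1$, and
\item $\|b_k\|_{Y_j\times Z_j}\le s^2$ on all grids of stage $0$.
\end{itemize}
The decoder can test this. The stages $i\geq1$ use $s^C$ points with $C$ independent of $A$. By \eqref{eq:conc} and Markov's inequality, we can therefore fix $B$ independently of $A$ such that all $k\in S$ outside class $0$ are safe with probability at least $1-s^{-2}$. We also assume the events of Propositions~\ref{prop:low} and~\ref{prop:high}, in stage $i$ for the part of $S$ in the classes $0,\ldots,i$. Together these events have probability at least $9/10$.

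The decoder runs through $i=i^*,\ldots,0$ and applies stage $i$ to $f-\sum_{l>i}\hat g_l$. For $i\ge1$, let $\hat g_i$ consist of the safe terms of class $i$ in the output. Let $\hat g_0$ be the output of stage $0$, and $\hat g=\sum_i\hat g_i$. We claim that
\begin{equation}\label{eq:neg}
 \|g_i-\hat g_i\|_{(p_{i-1})}\le s^{-6}e^{-B\sqrt{D_i\lambda}}\,\sigma\qquad(i\ge1).
\end{equation}
Suppose that this holds for all $l>i$. The sum $\sum_{l>i}(g_l-\hat g_l)$ has at most $s$ terms, all safe, so it is bounded by $\sigma$ at the points of stage $i$. The input of stage $i$ is thus within $2\sigma$ of $g_0+\cdots+g_i$. Deleting unsafe indices does not increase the error, because they are not in $S$. Proposition~\ref{prop:high} and \eqref{eq:mono} give
\begin{align*}
 \|g_i-\hat g_i\|_{(p_{i-1})}&\le2\sigma\exp\bigl(CD_i^{3/4}\lambda^{1/4}-\beta(p_{i-1}-p_i)D_{i-1}\bigr)\\
 &=2\sigma\exp\bigl(2^{3i/4}\lambda\,(CA^{3/4}-cA)\bigr),
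\end{align*}
with $c,C$ independent of $A$. As $\sqrt{D_i\lambda}=2^{i/2}A^{1/2}\lambda$, a large constant $A$ yields \eqref{eq:neg}.

By \eqref{eq:large}, \eqref{eq:neg} and safety, $\sum_{i\ge1}(g_i-\hat g_i)$ has norm at most $\sigma$ in $L_q$ and on each grid of stage $0$. Proposition~\ref{prop:low} gives $\|g_0-\hat g_0\|_{L_2}\le18\sqrt d\,\sigma$. This difference has at most $2n$ terms of order at most $A\lambda$, so its $L_q$-norm is at most $s^C\sigma$.
\end{proof}

The residual is now polynomially bounded in terms of $\sigma$, and the method of Kushilevitz and Mansour \cite{KM} becomes applicable. We prove the version we need in the appendix.

\begin{lemma}\label{lem:KM}
Let $\tau\in(0,1)$. There is an algorithm using $(2dM/\tau)^C$ random non-adaptive samples and operations which, for each $h\in C(\Omega^d)$, returns with probability at least $9/10$ a function $\hat h\in V_J$ with $\max_{k\in J}|[h-\hat h]_k|\le\tau\|h\|_{L_q}$.
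\end{lemma}

\begin{theorem}\label{thm:main}
Let the system be admissible and $\varepsilon,\gamma\in(0,1)$. There are random non-adaptive points $\X$ and decoders $T_{\X},T'_{\X}$ with values in $\Sigma_n$, using at most $\bigl(2ndM\varepsilon^{-1}\log(e/\gamma)\bigr)^C$ samples and operations, such that the following holds.
\begin{enumerate}
\item[(a)] For each $f\in C(\Omega^d)$, with probability at least $1-\gamma$,
\[
 \|f-T_{\X}(f)\|_{L_2}\le\sigma_n(f)_2+\varepsilon\,\sigma_n(f)_\infty .
\]
\item[(b)] With probability at least $1-\gamma$, for all $f\in C(\Omega^d)$ and all perturbations $e\colon\X\to\C$,
\[
 \|f-T'_{\X}(f+e)\|_{L_2}\le115\sqrt d\,\bigl(\sigma_n(f)_\infty+\max\nolimits_{\X}|e|\bigr).
\]
\end{enumerate}
The constant $C$ depends only on $q,\eta,\beta,K$.
\end{theorem}

\begin{proof}
Let $g\in\Sigma_n$ be a best uniform approximation of $f$.

(a) Put $\sigma=\sigma_n(f)_\infty$. With probability $9/10$, Proposition~\ref{prop:stages} yields $\hat g$ with $\|f-\hat g\|_{L_q}\le s^C\sigma$. Apply Lemma~\ref{lem:KM} with fresh points to $h=f-\hat g$ and $\tau=\varepsilon s^{-C}/(5\sqrt n)$. With probability at least $4/5$, the coefficients of $\hat g+\hat h$ are within $\varepsilon\sigma/(5\sqrt n)$ of all $[f]_k$, $k\in J$. Repeat this $\mathcal O(\log(e/\gamma))$ times and take medians of the real and imaginary parts. With probability $1-\gamma$, all resulting estimates have error at most $\delta=\varepsilon\sigma/(3\sqrt n)$. The output keeps the $n$ largest estimates, with index set $S$.

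Let $S^*$ index the $n$ largest coefficients of $f$ in $J$. For $k\in S^*\setminus S$ and $l\in S\setminus S^*$ we have $|[f]_k|\le|[f]_l|+2\delta$. Pairing these indices shows that the distance of $f$ to $V_S$ is at most $\sigma_n(f)_2+2\sqrt n\,\delta$. The errors on $S$ add at most $\sqrt n\,\delta$.

(b) Put $\sigma=\sigma_n(f)_\infty+\max_{\X}|e|$. Run $\mathcal O(n\log|J|+\log(e/\gamma))$ independent copies of the decoder of Proposition~\ref{prop:stages}. By Hoeffding's inequality and a union bound, with probability $1-\gamma$ more than half of the copies succeed for every $S$. Then more than half of the outputs lie within $r=19\sqrt d\,\sigma$ of $g$ in $L_2$. For each output, compute from the coefficients the smallest ball centered at it that contains more than half of the outputs. Select an output of minimal radius. This radius is at most $2r$, and the ball contains a successful output, so its center is within $3r$ of $g$. Keeping its $n$ largest terms at most doubles this distance. The total error is at most $6r+\sigma$.
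\end{proof}

\section{Minimal number of samples -- the logarithmic condition}\label{sec:curse}

We now show that the last condition in Definition~\ref{def:adm} separates polynomial from exponential cost. Let
\[
 \Gamma\coloneqq\sup_\rho\,\min_{1\le\kappa\le M}\int\log|b_\kappa|\dd\rho ,
\]
where $\rho$ ranges over the probability measures on $\Omega$.

\begin{theorem}\label{thm:curse}
Fix an orthonormal system of continuous functions $b_0=1,b_1,\ldots,b_M$.
\begin{enumerate}
\item[(a)] If $\Gamma>0$ and all $|b_\kappa|^{-\eta}$ are $\mu$-integrable for some $\eta>0$, then Theorem~\ref{thm:main} applies.
\item[(b)] If $\Gamma<0$, then there is $c>0$ with the following property. For every algorithm, possibly adaptive and randomized, that uses at most $e^{cd}/3$ samples, there is an $f$ with $\sigma_1(f)_\infty\le e^{-cd}$ for which the $L_2$-error is at least $1-e^{-cd}$ with probability at least $1/3$.
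\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\rho$ for which all integrals are positive, and condition it on $\{\min_\kappa|b_\kappa|\ge\xi\}$. For small $\xi>0$ the integrals stay positive by dominated convergence, and the system is admissible.

(b) The sets $\{\rho\colon\min_\kappa\int\log(|b_\kappa|+\xi)\dd\rho<0\}$ are weak-$*$ open, increase as $\xi\downarrow0$, and cover the compact set of probability measures. So one $\xi$ works for all $\rho$. The minimax theorem gives a probability vector $\pi$ on $[M]$ with
\[
 \max_{x\in\Omega}\sum_{\kappa}\pi_\kappa\log(|b_\kappa(x)|+\xi)<0 .
\]
Draw $k\sim\pi^d$. By Hoeffding's inequality, each fixed $x$ satisfies $|b_k(x)|\le e^{-cd}$ with probability at least $1-e^{-cd}$. Let $f_k=b_k\,(1-e^{-cd}/|b_k|)_+$, so that $|f_k-b_k|\le e^{-cd}$. Fix the internal randomness of the algorithm and consider the points it queries when all answers are zero. With probability at least $2/3$, the function $f_k$ vanishes at all of them. Then $f_k$ and $-f_k$ produce the same output, and one of the two errors is at least $\|f_k\|_{L_2}\ge1-e^{-cd}$. Averaging over $k$, the sign and the internal randomness proves the claim.
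\end{proof}

\begin{remark}
The real Fourier system falls under (b) once it contains the frequencies $1$ and $2$: the product of the four corresponding functions is $\sin2x\sin4x$, whose modulus is at most $4/(3\sqrt3)<1$. The complex exponentials have $\Gamma=0$, a case the theorem does not address. Let $\omega$ be the arcsine distribution on $[-1,1]$. For the Chebyshev and Legendre systems, $\log|b_1|$ has negative mean under $\mu$ and under $\omega$. The last step of the proof, with $k=(1,\ldots,1)$ and random $x$, shows that sampling from $\mu^d$ or $\omega^d$ requires exponentially many points for any decoder.
\end{remark}

\section{The Chebyshev and Legendre systems as special cases}\label{sec:poly}

The Chebyshev system is $b_\kappa(\cos\theta)=\sqrt2\cos\kappa\theta$, $\kappa\ge1$, with $\mu=\omega$. The Legendre system is $b_\kappa=\sqrt{2\kappa+1}\,P_\kappa$ with $\mathrm d\mu=\frac12\mathrm dx$.

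\begin{theorem}\label{thm:adm}
Both infinite systems are admissible. Hence Theorem~\ref{thm:main} holds for them with an absolute constant $C$.
\end{theorem}

\begin{proof}
In the Chebyshev case, the distribution of $b_\kappa$ under $\omega$ is the same for all $\kappa\ge1$. We may take $\rho=\delta_1$, $\beta=\frac12\log2$, $\eta=1/2$ and $q=3$.

In the Legendre case, we use classical facts from \cite{Sz} and take $\mathrm d\rho=7(49-48x^2)^{-1}\mathrm d\omega$. Both $\mu$ and $\rho$ have bounded density with respect to $\omega$. Bernstein's bound $|b_\kappa(x)|\le2\pi^{-1/2}(1-x^2)^{-1/4}$ gives uniform bounds in $L_3(\mu)$ and $L_1(\omega)$.

For the negative moments, let $\xi_i$ be the zeros of $b_\kappa$ and $\ell_i$ the Gauss weights. The Christoffel--Darboux formula gives
\[
 \frac1{b_\kappa(x)}=\sum_i\frac{c_i}{x-\xi_i},\qquad c_i=\frac1{b_\kappa'(\xi_i)}=\frac{\kappa}{\sqrt{4\kappa^2-1}}\,\ell_i\,b_{\kappa-1}(\xi_i),
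\]
so $\sum_i|c_i|\le1$ by the Cauchy--Schwarz inequality. For positive $c_i$, Boole's identity \cite{Lo} states that such a sum exceeds $t$ in modulus on a set of length $2t^{-1}\sum_ic_i$. Splitting the $c_i$ by sign, we find that $\{|b_\kappa|<t\}$ has length at most $4t$, hence $\omega$-measure at most $C\sqrt t$. Thus $\eta=1/4$ is allowed.

Finally, let $a_j=4^{-j}\binom{2j}{j}$ and $Q_\kappa(\zeta)=\sqrt{2\kappa+1}\sum_{j=0}^\kappa a_ja_{\kappa-j}\zeta^j$. Then $|b_\kappa(\cos\theta)|=|Q_\kappa(e^{2\mathrm i\theta})|$, and the density of $\rho$ is the Poisson kernel of the point $3/4$, evaluated at $e^{2\mathrm i\theta}$. Subharmonicity, $a_{\kappa-1}\ge a_\kappa$ and Wallis' inequality $(2\kappa+1)a_\kappa^2\ge2/\pi$ yield
\[
 \int\log|b_\kappa|\dd\rho\ge\log Q_\kappa(3/4)\ge\log\Bigl(\frac{11}8\sqrt{\frac2\pi}\Bigr)>0 .\qedhere
\]
\end{proof}

\subsection{Minimal number of samples for sparse recovery on the cube}

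We now disregard the cost of decoding and ask how the number of samples depends on $n$.

\begin{theorem}\label{thm:linear}
For either system and every $M$ there is a constant $C_M$ with the following property. For every $d$ there is a probability measure on $[-1,1]^d$ such that, with probability at least $1-\gamma$, a set $\X$ of $m\ge C_M(n\log|J|+\log(1/\gamma))$ iid points satisfies
\[
 \|f-T_{\X}(f)\|_{L_2}\le(2n)^{C_M}\,\sigma_n(f)_\infty\qquad\text{for all }f\in C([-1,1]^d).
\]
Here $T_{\X}(f)$ minimizes $\max_{\X}|f-g|$ over $g\in\Sigma_n$.
\end{theorem}

\begin{proof}
In this proof $s=20n$, and constants may depend on $M$. Let $\rho$ be uniform on an interval $[1-\xi,1]$ on which $b_1,\ldots,b_M\ge1.2$. Then $b_0,\ldots,b_M$ is admissible, and all $\nu_p$ have uniformly bounded density with respect to $\omega$. For a polynomial $h$ of degree at most $M$, factorization and H\"older's inequality give $\int|h|^{-1/(4M)}\dd\nu_p\le C\|[h]\|_{\ell_\infty}^{-1/(4M)}$. Integrating one variable at a time, we obtain the same bound with $C^u$ in $u$ variables.

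In the proof of Proposition~\ref{prop:small}, it follows for each $i$ that $|g(x)|\ge s^{-C}|g_i(x)|$ with probability at least $1-s^{-3}$. Together with \eqref{eq:gi}, this improves the probability in that proposition to $1/2$.

Now let $g\in\Sigma_{2n}$ with $\|g\|_{L_2}=1$. Split $g=\sum_ig^{(i)}$ into classes with $D_i=2^iA\lambda$ as before. Call $p\in[\bar p,2\bar p]$ \emph{regular} if $\bigl|\log\|g^{(i)}\|_{(p)}\bigr|\ge B\sqrt{D_i\lambda}$ for all $i\ge1$, where $\log0=-\infty$. By \eqref{eq:mono}, the irregular $p$ have total length at most $\sum_i4B\sqrt{D_i\lambda}/(\beta D_i)\le CB/\sqrt A$. Given $B$, we choose $A$ so that this is at most $\bar p/2$.

For regular $p$, let $i_0$ be the largest $i\ge1$ with $\|g^{(i)}\|_{(p)}>1$, and $i_0=0$ if there is none. In the latter case $\|g^{(0)}\|_{(p)}\ge1/s$ by \eqref{eq:large}. Put $\tau=s^{-1}e^{-C\sqrt{D_0\lambda}}$, and let $B$ be a large constant independent of $A$. In both cases, the improved proposition gives $|\sum_{i\le i_0}g^{(i)}|\ge\tau$ with probability at least $1/2$. By \eqref{eq:conc}, $|\sum_{i>i_0}g^{(i)}|\le\tau/2$ with probability at least $3/4$. Hence the measure $\nu=\bar p^{-1}\int_{\bar p}^{2\bar p}\nu_p^d\dd p$ satisfies $\nu\{|g|\ge\tau/2\}\ge1/8$, where $\tau\ge s^{-C}$.

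Apply the $\varepsilon$-net theorem to the functions $\pm g-\tau/2$ with real $g$, and take a union bound over $|J|^{2n}$ supports. Separating real and imaginary parts, we get $\|g\|_{L_2}\le s^C\max_{\X}|g|$ on $\Sigma_{2n}$. Apply this to the difference of $T_{\X}(f)$ and a best uniform approximation of $f$.
\end{proof}

For the Chebyshev system, the exponent in this error bound cannot be made independent of $M$. The proof rests on the following lemma, where $\|\theta\|$ is the distance from $\theta$ to $\mathbb Z$.

\begin{lemma}\label{lem:scr}
Let $G\ge0$ be continuous and $1$-periodic, and let $\zeta,\xi>0$. There is a bounded random integer $t\ge1$ such that, for all $\theta\in\mathbb R$ and with $u(\theta)=\mathbb P(\|t\theta\|\le\xi)$,
\[
 \E\,G(t\theta)\le u(\theta)\max G+(1-u(\theta))\int_0^1G+\zeta .
\]
\end{lemma}

\begin{theorem}\label{thm:super}
Consider the Chebyshev system, and let $A,\varepsilon>0$. There are $M,a\in\mathbb N$ with the following property for all $r\in\mathbb N$, $n=4^r$ and $d=(a+1)r$. If $m$ points $\X$ and a decoder satisfy $\|f-T_{\X}(f)\|_{L_2}\le n^A\sigma_n(f)_\infty$ for all continuous $f$, then
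\[
 m\ge n^{\log_46-\varepsilon},\qquad\log_46=1.2924\ldots
\]
In particular, this happens with $\log|J|=\mathcal O(\log n)$.
\end{theorem}

\begin{proof}
Let $g\in\Sigma_n$, and extend $g|_{\X}$ to a continuous $f$ with $\|f\|_\infty=\max_{\X}|g|$. Since $T_{\X}(f)=T_{\X}(g)=g$, we obtain
\begin{equation}\label{eq:nec}
 \|g\|_{L_2}\le2n^A\max\nolimits_{\X}|g| .
\end{equation}
Fix $\delta\in(0,1/4)$ and put $G(\theta)=|\sqrt2\cos2\pi\theta|^v$. The expression $(\frac12-\delta)\max G+(\frac12+\delta)\int G$ equals $1$ at $v=0$ and has derivative $-\delta\log2$ there. Fix $v>0$ for which it equals $1-2\zeta<1$. We will choose $a$ and then $\xi\le1/10$. Take $t$ from Lemma~\ref{lem:scr} and let $M=3\max t$.

Write $x_j=\cos2\pi\theta_j$. Draw independent copies $t_1,\ldots,t_d$ of $t$ and a uniformly random $r$-element set $U\subset[d]$. Let $\Phi=\prod_{j\notin U}\sqrt2\cos2\pi t_j\theta_j$, and let $W$ be spanned by the functions
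\[
 \Phi\cdot\prod_{j\in U}(1-\cos2\pi\kappa_jt_j\theta_j),\qquad\kappa\in\{1,2,3\}^U .
\]
Then $W\subset\Sigma_n$. Each of these functions contains an atom with coefficient $\pm2^{-r/2}$ that occurs in no other. So $\dim W=3^r$, and every $g\in W$ with $\|g\|_{L_2}=1$ has coefficients at most $2^{r/2}$ in this basis. Consequently
\[
 |g(x)|\le9^r\,|\Phi(x)|\,(10\xi)^{2N(x)},\qquad N(x)\coloneqq|\{j\in U\colon\|t_j\theta_j\|\le\xi\}| .
\]
Call $x$ \emph{active} if the right side exceeds $n^{-A}/3$. Fix $x$ and let $u$ be the average of the $u(\theta_j)$. We use Maclaurin's inequality: the mean product of $l$ non-negative numbers drawn without replacement is at most the $l$-th power of their mean.

If $u\le\frac12-\delta$, then $\E|\Phi(x)|^v\le(1-\zeta)^{ar}$. For large $a$, independent of $\xi$, Markov's inequality shows that $x$ is active with probability at most $2^{-r}$.

If $u>\frac12-\delta$, then $\E\,\delta^{N(x)}\le(\frac12+2\delta)^r$. Since $|\Phi|\le2^{ar/2}$, we can choose $\xi$ so small that active points have $N(x)<\delta r$. So $x$ is active with probability at most $\vartheta^r$, where $\vartheta=\delta^{-\delta}(\frac12+2\delta)>\frac12$.

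If $m<(3/\vartheta)^r$, then for some $W$ fewer than $3^r$ points of $\X$ are active. A normalized $g\in W$ that vanishes at these points contradicts \eqref{eq:nec}. As $3/\vartheta\to6$ for $\delta\to0$, the theorem follows.
\end{proof}

\appendix
\section{Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:KM}]
Assume $\|h\|_{L_q}=1$; the algorithm does not use this. For $\alpha\in\{0,\ldots,M\}^j$ and independent $y,y'\sim\mu^j$, $z\sim\mu^{d-j}$, let
\[
 E_\alpha=\E\bigl[h(y,z)\overline{b_\alpha(y)}\;\overline{h(y',z)}b_\alpha(y')\bigr].
\]
By Bessel's inequality, $E_\alpha\ge|[h]_k|^2$ for every $k$ with prefix $\alpha$, and $\sum_\alpha E_\alpha\le1$. Let $1/r=1/2+1/q$, so that $1<r<2$ and $2r\le q$. By H\"older's inequality, the $r$-th absolute moment of the bracket is at most $\E\|h(\cdot,z)\|_{L_q}^{2r}\le1$. By the von Bahr--Esseen inequality \cite{BE}, the error of the mean of $R$ independent copies has $r$-th moment at most $CR^{1-r}$.

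For $j=1,\ldots,d$, extend the current list of prefixes in all $M+1$ ways. Estimate $E_\alpha$ by the real part of such a mean, using fresh points, and keep the $\lceil2/\tau^2\rceil$ prefixes with the largest estimates. For $R=\lceil(2dM/\tau)^C\rceil$, all estimates have error at most $\tau^2/4$ with probability $19/20$. A prefix of a $k$ with $|[h]_k|\ge\tau$ then has an estimate of at least $3\tau^2/4$, and at most $2/\tau^2$ prefixes have such estimates. So every such $k$ is in the final list. Finally, estimate $[h]_k$ on this list to accuracy $\tau$ by empirical means, using $\|h\overline{b_k}\|_{L_r}\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scr}]
Approximate $G$ within $\zeta/8$ by a trigonometric polynomial of degree $R$, and put $Q=R!$. For large integers $B,I,H$, let $t=Q^ih$, where $i$ is uniform in $\{1,\ldots,I\}$ and $h$ is uniform in $\{1,\ldots,H^i\}$. Given $\theta$, call $i$ \emph{resonant} if $\|lQ^i\theta\|\le BH^{-i}$ for some $1\le l\le R$.

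For non-resonant $i$ we have $|\E_h\,e^{2\pi\mathrm i lt\theta}|\le1/(2B)$ for these $l$. Hence $\E_hG(t\theta)\le\int G+\zeta/2$ if $B$ is large.

For resonant $i$, the number $\theta$ is within $B(QH)^{-i}$ of a multiple of $Q^{-i-1}$. If $H>2BQ^{I+1}$, this multiple is the same for all resonant $i$. Let $i_-$ and $i_+$ be the smallest and largest resonant values. For $i_-<i<i_+$, multiplication by $Q^i$ makes the common multiple an integer, so
\[
 \|t\theta\|\le(QH)^iB(QH)^{-i_+}\le B/H\le\xi
\]
for large $H$. The proportion of such $i$ is therefore at most $u(\theta)$. Apart from $i_\pm$, all other values are non-resonant. Choosing $I\ge4\max G/\zeta$ completes the proof.
\end{proof}

\end{document}
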